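\documentclass[a4paper,12pt]{article}
\usepackage[left=1.25in,right=1.25in,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cu}{\bm{u}}
\newcommand{\ecu}{\hat{\bm{u}}}

\begin{document}

\title{A short proof of the verification theorem for Kihlstrom--Mirman
preferences in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
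\maketitle

\begin{abstract}
For an agent with Kihlstrom--Mirman preferences, De Gennaro Aquino, Desmettre,
Havrylenko, and Steffensen obtain equilibrium controls from smooth solutions of
an extended Hamilton--Jacobi--Bellman system. We give a short proof of their
verification theorem. It consists of a chain-rule identity, three applications
of It\^o's formula, one conditioning, and one limit. Their Feynman--Kac lemma
and two of their six hypotheses are not needed. Like the original proof, ours
requires the stochastic integrals along the candidate control to be true
martingales, and deviations to have some regularity at their starting point
(right-continuity suffices). Two examples show that neither requirement can be
omitted.
\end{abstract}

\section{Introduction}

Following \citet{KM74}, consider an agent who ranks consumption plans at time
$t$ by
\begin{equation}\label{eq:intro}
\E_t\left[\Phi\left(\int_t^T H(s,c(s),t)\,ds\right)\right],
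\end{equation}
with $H$ a discounted utility and $\Phi$ a transform that governs the attitude
toward lifetime risk. Such an agent is time-inconsistent, and one looks for an
equilibrium among her successive selves. The main result of \citet{DDHS24},
henceforth DDHS, is a verification theorem for this problem (their
Theorem~3.8). It concerns an extended Hamilton--Jacobi--Bellman (HJB) system for
two unknowns: a value function $V(t,x)$ and an auxiliary function
$f(t,x,z,\tau)$, in which $z$ is the utility accumulated so far and $\tau$ is
the date of the self who evaluates it.

The proof in DDHS starts from a recursion and a Feynman--Kac lemma. It
identifies $V$ by expanding two functions separately and substituting one
expansion into the other. It then splits the gain from a brief deviation into an
increment of $V$, an increment of $f$ in $z$, and an increment of $f$ in $\tau$.
Each increment has its own limit argument and its own integrability hypothesis.

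Our contribution is a proof in which this splitting never occurs. Put
$g(t,x)=f(t,x,0,t)$. By the chain rule, the expression maximized in the HJB
equation is
\[
(\text{drift of } V-g)\;+\;(\text{drift of } f \text{ with } \tau
\text{ frozen at } t).
\]
Under the candidate control the second term is zero, so the first is zero too,
which gives $V=g$. The first term then vanishes under \emph{every} control. The
HJB equation is left saying that the second term is nonpositive, and this is the
equilibrium inequality.

We obtain all four conclusions of DDHS without their conditions (C5) and (C6),
without a second derivative of $f$ in $\tau$, and without any condition on $V$
along deviations. We do spell out two requirements that their proof uses but
their printed hypotheses do not secure. The stochastic integrals along the
candidate control must be martingales up to time $T$, and a deviation must have
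some regularity at the point where it starts. If either is dropped, the
statement is false (Proposition~\ref{prop:examples}).\footnote{Statement
numbers and comparisons of hypotheses, including Proposition~\ref{prop:examples},
refer only to the July 2024 version of DDHS. The December 2026 revision confines
deviations to right-continuous ones, which we cover. According to its
Introduction and Remark~3.5, its proof still rests on the Feynman--Kac result
and on three separate limits.}

\paragraph*{Related literature.}
The equilibrium notion goes back to \citet{EP08} and \citet{EL10}, and the
general extended HJB system to \citet{BKM17}. The variable $z$ appears in
discrete time in \citet[Chapter~6.3]{BKM21}, and in continuous time in DDHS.

The ideas we combine are known for other reward functionals. \citet{BKM17}
write their equation for $V$ using the difference between a frozen and a
diagonal generator, and our Lemma~\ref{lem:identity} shows that the DDHS
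equation has the same form. \citet{Yong12} works directly with a function of
two time variables. The closest argument is that of \citet{Lin19}. To prove that
the extended HJB system is \emph{necessary} for a regular equilibrium, he
expands the frozen auxiliary function along a deviation (his Proposition~3.6)
and cancels $V$ against the diagonal. A similar expansion is used by
\citet{HJ21}; see also \citet[Theorem~1]{HZ21}. In these works the state
dynamics do not depend on the evaluating self, whereas here the dynamics of
accumulated utility depend on $\tau$. We invoke none of their results, and no
result of DDHS.

\paragraph*{Structure of the paper.}
Section~\ref{sec:theory} sets up the problem and states the theorem.
Section~\ref{sec:examples} presents the two examples, and
Section~\ref{sec:conclusions} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Equilibrium controls in continuous time}\label{sec:theory}

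\subsection{Setup}

The model is that of DDHS. Let $W$ be a Wiener process with augmented filtration
$(\mathcal F_s)$. Under a Borel feedback control $\cu:[0,T]\times\X\to\R^d$, the
state evolves in an interval $\X\subseteq\R$ according to
\begin{equation}\label{eq:X}
dX^{\cu}_s=\mu(s,X^{\cu}_s,\cu(s))\,ds+\sigma(s,X^{\cu}_s,\cu(s))\,dW_s,
\qquad X^{\cu}_t=x,
\end{equation}
where $\cu(s):=\cu(s,X^{\cu}_s)$. For a parameter $\tau\in[0,t]$, accumulated
utility is
\begin{equation}\label{eq:Z}
Z^{\cu}_r=z+\int_t^r H(s,X^{\cu}_s,\cu(s),\tau)\,ds,\qquad r\in[t,T].
\end{equation}
The functions $\mu,\sigma,H$ are continuous. Given Borel functions $\Phi$ and
$G$, the auxiliary function of $\cu$ and the reward are
\begin{equation}\label{eq:J}
\begin{split}
f^{\cu}(t,x,z,\tau)&:=\E_{t,x,z}\big[\Phi\big(Z^{\cu}_T+G(X^{\cu}_T,\tau)\big)\big],\\
J(t,x,\cu)&:=f^{\cu}(t,x,0,t).
\end{split}
\end{equation}
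A control is \emph{admissible} if, for every $(t,x)$, the value $\cu(t,x)$ lies
in a prescribed set $\A(t,x)\subseteq\R^d$, equation \eqref{eq:X} has a unique
strong solution, and $J(t,x,\cu)$ is well defined and finite. As in DDHS, it is
understood that the integral \eqref{eq:Z} exists and that the spliced controls
$\cu_h$ below are admissible.

\begin{definition}\label{def:eq}
An admissible control $\cu$ is \emph{tame} at $(t,x)$ if, as $(s,y)\to(t,x)$
with $s\ge t$, the values $\cu(s,y)$ stay bounded and all their limit points lie
in the closure of $\A(t,x)$.

Given an admissible $\ecu$, let $\cu_h$ equal $\cu$ on $[t,t+h)$ and $\ecu$ at
other times. We call $\ecu$ an \emph{equilibrium control} if
\begin{equation}\label{eq:equilibrium}
\liminf_{h\downarrow0}\frac{J(t,x,\ecu)-J(t,x,\cu_h)}{h}\ge0
\end{equation}
for all $(t,x)\in[0,T)\times\X$ and all admissible $\cu$ that are tame at
$(t,x)$. Its \emph{equilibrium value function} is
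$\widehat V(t,x):=J(t,x,\ecu)$.
\end{definition}

The proof in DDHS treats deviations as continuous, since it applies the mean
value theorem for integrals along them. Tameness asks for less. Every admissible
control that is continuous at $(t,x)$ from the right in time is tame there. If
$\A$ is continuous, as DDHS assume, so is every locally bounded admissible
control.

For a function $\xi(t,x,z,\tau)$, write $\xi^{|\tau}$ for the function of
$(t,x,z)$ obtained by freezing $\tau$. For $u\in\R^d$, set
\[
\D^u\xi^{|\tau}:=\Big(\partial_t+\mu(t,x,u)\,\partial_x
+\tfrac12\sigma(t,x,u)^2\,\partial_{xx}+H(t,x,u,\tau)\,\partial_z\Big)\xi^{|\tau}.
\]
We write $\D^{\cu}$ when $u=\cu(t,x)$. On functions of $(t,x)$ alone the last
term is absent. If $\xi^{|\tau}\in C^{1,2,1}$, then, since $Z^{\cu}$ has finite
variation, It\^o's formula \citep[Chapter~IV]{RY99} reads
\begin{equation}\label{eq:ito}
\xi^{|\tau}(r,X^{\cu}_r,Z^{\cu}_r)=\xi^{|\tau}(t,x,z)
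+\int_t^r\D^{\cu}\xi^{|\tau}(s,X^{\cu}_s,Z^{\cu}_s)\,ds+M^{\cu}_r[\xi^{|\tau}],
\end{equation}
where
\[
M^{\cu}_r[\xi^{|\tau}]:=\int_t^r\sigma(s,X^{\cu}_s,\cu(s))\,
\partial_x\xi^{|\tau}(s,X^{\cu}_s,Z^{\cu}_s)\,dW_s .
\]
The only other stochastic tool we need is the Markov property of a well-posed
equation \citep[Chapter~21]{Kal02}: if a process solves \eqref{eq:X} from time
$r$ on, its conditional law on $[r,T]$ given $\mathcal F_r$ is that of the
solution started from its position at time $r$.

\begin{definition}\label{def:L2}
We write $\xi\in\mathcal L^2(X^{\cu})$ if, for all $t<T$, $x\in\X$, $z\in\R$,
and $\tau\in[0,t]$, there is $\bar h\in(0,T-t)$ with\footnote{This is
Definition~3.6 of DDHS. Their operator symbol also carries a term
$\partial_\tau$, which is absent when $\tau$ is frozen. We take the condition
with $\tau$ frozen, which is how they apply it in their Appendix~A.1 and how it
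is imposed by \citet{Lin19}.}
\[
\E_{t,x,z}\left[\sup_{0<h\le\bar h}\left|\frac1h\int_t^{t+h}
\D^{\cu}\xi^{|\tau}(s,X^{\cu}_s,Z^{\cu}_s)\,ds\right|
+\big\langle M^{\cu}[\xi^{|\tau}]\big\rangle_{t+\bar h}\right]<\infty .
\]
\end{definition}

\subsection{The extended HJB system}

The system of DDHS consists of the following equations, for $x\in\X$ and
$z\in\R$. In the first two, $0\le\tau\le t<T$; in the last, $0\le\tau\le T$.
\begin{align}
0&=\sup_{u\in\A(t,x)}\big\{\D^uV(t,x)+\partial_zf(t,x,0,t)H(t,x,u,t)
-\partial_\tau f(t,x,0,t)\big\},\tag{S1}\label{S1}\\
0&=\D^{\ecu}f^{|\tau}(t,x,z),\tag{S2}\label{S2}\\
&\quad V(T,x)=\Phi(G(x,T)),\tag{S3}\label{S3}\\
&\quad f(T,x,z,\tau)=\Phi(G(x,\tau)+z).\tag{S4}\label{S4}
\end{align}

The self at time $t$ judges the whole future with $\tau=t$. One therefore
expects the effect of her deviation to be visible in the single function
$f^{|t}$. The next lemma locates that function inside \eqref{S1}.

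\begin{lemma}\label{lem:identity}
Let $V\in C^{1,2}$ and $f\in C^{1,2,1,1}$, and put $g(t,x):=f(t,x,0,t)$. Then
$g\in C^{1,2}$, and for every $u\in\R^d$ the expression in braces in \eqref{S1}
equals
\begin{equation}\label{eq:identity}
\D^u(V-g)(t,x)+\D^uf^{|t}(t,x,0).
\end{equation}
\end{lemma}

\subsection{Verification theorem}

\begin{theorem}\label{th:main}
Let $V$, $f$, and $\ecu$ be such that:
\begin{itemize}
\item[(C1)] $\ecu$ is admissible and attains the supremum in \eqref{S1}.
\item[(C2)] \eqref{S1}--\eqref{S4} hold.
\item[(C3)] $V\in C^{1,2}([0,T]\times\X)$ and
$f\in C^{1,2,1,1}([0,T]\times\X\times\R\times[0,T])$.
\item[(C4)] (a) $f\in\mathcal L^2(X^{\cu})$ for every admissible $\cu$.

(b) From every starting point, $M^{\ecu}[f^{|\tau}]$, $M^{\ecu}[V]$, and
$M^{\ecu}[g]$ are martingales on $[t,T]$, where $g(t,x)=f(t,x,0,t)$.
\end{itemize}
Then:
\begin{itemize}
\item[(R1)] $f(t,x,z,\tau)=f^{\ecu}(t,x,z,\tau)$ whenever $\tau\le t$.
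\item[(R2)] $V(t,x)=J(t,x,\ecu)$.
\item[(R3)] $\ecu$ is an equilibrium control according to
Definition~\ref{def:eq}.
\item[(R4)] $V$ is its equilibrium value function $\widehat V$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
The labels match those of DDHS. Their (C1) already calls $\ecu$ an equilibrium
control; we do not assume this. Their (C3) asks for $\partial_{\tau\tau}f$, and
their (C4) also asks that $V\in\mathcal L^2(X^{\cu})$ for every $\cu$. Their
(C5) and (C6) bound, for small $h$, the expectations of $|\partial_zf\cdot H|$
and of $|\partial_\tau f|+h|\partial_{\tau\tau}f|$ along deviations. None of
this is used here.
\end{remark}

\begin{remark}\label{rem:martingale}
Part (b) of (C4) is the meaning that DDHS give to their (C4) in their
Remark~3.9. These are exactly the three integrals whose expectations they set to
zero when proving (R1) and (R2). Part (b) holds if the three quadratic
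variations at $T$ are integrable, which is the form of hypothesis used by
\citet[Theorem~5.1]{BKM17}.

Our proof needs only that $M^{\ecu}_T[f^{|\tau}]$ and $M^{\ecu}_T[V-g]$ have
mean zero, and no valid version of the theorem can do with less. Indeed, by
\eqref{eq:ito}, \eqref{S2}, and \eqref{S4}, the first mean is zero whenever (R1)
holds, while (R1) and (R2) together give $V-g=0$.
\end{remark}

\section{Examples: the role of the assumptions}\label{sec:examples}

The following examples play no part in the proof of Theorem~\ref{th:main}. They
show that (C4)(b) does not follow from membership in $\mathcal L^2$, and that
Definition~\ref{def:eq} cannot admit arbitrary deviations.

\begin{proposition}\label{prop:examples}
Take $\Phi(y)=y$.
\begin{itemize}
\item[(i)] There are a model and a smooth solution $(V,f,\ecu)$ for which
(C1)--(C3) and (C5)--(C6) of DDHS hold and $V,f\in\mathcal L^2(X^{\cu})$ for all
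admissible $\cu$, even with $\bar h=T-t$, but $V(t,x)\ne J(t,x,\ecu)$ for all
$t<T$.
\item[(ii)] There are a model with $\A\equiv\R$ and a smooth solution for which
the hypotheses of Theorem~\ref{th:main} and (C5)--(C6) of DDHS hold, but
\eqref{eq:equilibrium} fails for an admissible control that is not tame.
\end{itemize}
\end{proposition}

Part (i) rests on the well-known fact that strict local martingales destroy
uniqueness in Cauchy problems; see, e.g., \citet{ET09}.

\section{Conclusions and outlook}\label{sec:conclusions}

The terms $\partial_zf\cdot H$ and $\partial_\tau f$ in \eqref{S1} are the
difference between the generator of the frozen function $f^{|t}$ and that of the
diagonal $g$. Once they are read in this way, they need no separate analysis.
Under (C1)--(C4), equation \eqref{S1} reduces to
\[
\sup_{u\in\A(t,x)}\D^uf^{|t}(t,x,0)=0,
\]
and one first-order expansion verifies the equilibrium property against tame
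deviations. We have not addressed the existence of smooth solutions. In
applications, Proposition~\ref{prop:examples} shows that the martingale property
of the diagonal has to be checked in its own right.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:identity}}

Evaluate all derivatives of $f$ at $(t,x,0,t)$. The chain rule gives
$\partial_tg=\partial_tf+\partial_\tau f$, $\partial_xg=\partial_xf$, and
$\partial_{xx}g=\partial_{xx}f$. Hence $g\in C^{1,2}$ and
\[
\D^uf^{|t}(t,x,0)-\D^ug(t,x)=\partial_zf\cdot H(t,x,u,t)-\partial_\tau f .
\]
Add $\D^uV(t,x)$ to both sides. \qed

\subsection{Proof of Theorem \ref{th:main}}

\textit{Proof of (R1).} Apply \eqref{eq:ito} to $f^{|\tau}$ under $\ecu$, with
$r=T$. The drift vanishes by \eqref{S2}, so \eqref{S4} gives
\[
\Phi\big(Z^{\ecu}_T+G(X^{\ecu}_T,\tau)\big)=f(t,x,z,\tau)+M^{\ecu}_T[f^{|\tau}].
\]
Taking expectations and using (C4)(b) yields $f^{\ecu}=f$.

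\medskip\noindent
\textit{Proof of (R2).} At $u=\ecu(t,x)$, the sum \eqref{eq:identity} is zero by
(C1) and \eqref{S1}, and its second term is zero by \eqref{S2}. Thus
$\D^{\ecu}(V-g)=0$. Moreover, $V-g$ vanishes at time $T$ by \eqref{S3} and
\eqref{S4}. Formula \eqref{eq:ito} for $V-g$ therefore reads
\[
0=(V-g)(t,x)+M^{\ecu}_T[V-g].
\]
Taking expectations gives $V=g$, and $g(t,x)=J(t,x,\ecu)$ by (R1).

\medskip\noindent
\textit{Proof of (R3).} Fix $(t,x)$ with $t<T$. Since $V=g$,
Lemma~\ref{lem:identity} turns \eqref{S1} into
\begin{equation}\label{eq:sign}
\D^uf^{|t}(t,x,0)\le0\qquad\text{for all }u\in\A(t,x).
\end{equation}
Let $\cu$ be admissible and tame at $(t,x)$. Start $(X^{\cu},Z^{\cu})$ from
$(x,0)$ at time $t$, with $\tau=t$, and let $0<h\le\bar h$, with $\bar h$ from
(C4)(a). The control $\cu_h$ follows $\cu$ until $t+h$ and $\ecu$ afterwards. By
the Markov property and (R1), the conditional expectation of its payoff given
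$\mathcal F_{t+h}$ is $f^{|t}(t+h,X^{\cu}_{t+h},Z^{\cu}_{t+h})$. Also,
$J(t,x,\ecu)=f^{|t}(t,x,0)$. Hence \eqref{eq:ito}, whose stochastic integral has
mean zero by (C4)(a), gives
\begin{equation}\label{eq:gain}
\frac{J(t,x,\cu_h)-J(t,x,\ecu)}{h}
=\E_{t,x,0}\left[\frac1h\int_t^{t+h}
\D^{\cu}f^{|t}(s,X^{\cu}_s,Z^{\cu}_s)\,ds\right].
\end{equation}
As $s\downarrow t$, almost surely $(X^{\cu}_s,Z^{\cu}_s)\to(x,0)$, and $\cu(s)$
stays bounded with limit points in the closure of $\A(t,x)$. Since
$\D^uf^{|t}(s,y,z)$ is jointly continuous in $(s,y,z,u)$, \eqref{eq:sign} shows
that the integrand in \eqref{eq:gain} has nonpositive upper limit. The same is
then true of its averages over $[t,t+h]$. These are dominated by an integrable
random variable, by (C4)(a), so Fatou's lemma yields \eqref{eq:equilibrium}.

\medskip\noindent
\textit{Proof of (R4).} This is (R2) together with (R3). \qed

\subsection{Proof of Proposition \ref{prop:examples}}

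\textit{Proof of (i).} Let $\X=(0,\infty)$, $\mu=1/x$, $\sigma=1$, $H=0$, and
$\A\equiv\{0\}$. The only control is trivially an equilibrium. The state is a
three-dimensional Bessel process, which is the unique strong solution of
\eqref{eq:X} and stays in $\X$ \citep[Chapter~XI]{RY99}. Define
\[
p(r,x):=r^{-3/2}e^{-x^2/(2r)}\quad(r>0),\qquad p(0,x):=0 .
\]
This function is smooth on $[0,\infty)\times\X$ and satisfies
$\partial_rp=\frac12\partial_{xx}p+\frac1x\partial_xp$. By scaling,
\begin{equation}\label{eq:p}
|\partial_r^j\partial_x^kp(r,x)|\le C_{jk}\,r^{-3/2-j-k/2}.
\end{equation}
With $\varepsilon(\tau):=(T-\tau)^4$, put
\begin{align*}
G(x,\tau)&:=p(\varepsilon(\tau),x),\\
f(t,x,z,\tau)&:=z+p(T-t+\varepsilon(\tau),x),\\
V(t,x)&:=p(T-t+\varepsilon(t),x)-p(T-t,x).
\end{align*}
Then \eqref{S3} and \eqref{S4} are immediate. The equation for $p$ gives
\eqref{S2}, and also
\[
\D^{\ecu}V(t,x)=\varepsilon'(t)\,\partial_rp(T-t+\varepsilon(t),x)
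=\partial_\tau f(t,x,0,t),
\]
which is \eqref{S1}.

By \eqref{eq:p}, we have $|\partial_xV|\le C_{11}(T-t)$ and
$|\D^{\ecu}V|\le4C_{10}(T-t)^{1/2}$. For each $\tau<T$, all derivatives of $f$
at that $\tau$ are bounded. So $V$ and $f$ satisfy Definition~\ref{def:L2} even
with $\bar h=T-t$. Condition (C5) holds because $H=0$. Condition (C6) holds
because $\partial_\tau f$ and $\partial_{\tau\tau}f$ are bounded at times
bounded away from $T$.

For $\tau<T$ the derivative $\partial_xf^{|\tau}$ is bounded, so the proof of
(R1) applies. Consequently, for $t<T$,
\[
J(t,x,\ecu)=f(t,x,0,t)=V(t,x)+p(T-t,x)>V(t,x).
\]

\medskip\noindent
\textit{Proof of (ii).} Let $\X=\R$, $\mu=0$, $\sigma=1$, $G=0$, and
\[
H(s,x,u,\tau):=\min\{1,|(s-\tau)u|\}.
\]
Since $H(t,x,u,t)=0$ and $H(s,x,0,\tau)=0$, the triple $V=0$, $f=z$, $\ecu=0$
solves \eqref{S1}--\eqref{S4}. All the integrability conditions hold, because
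$H$ is bounded and $\partial_xf=\partial_\tau f=0$. The control given by
$\cu(s,y)=1/s$ for $s>0$ and $\cu(0,y)=0$ is admissible. At $t=0$ we have
$J(0,x,\cu_h)=h$ and $J(0,x,\ecu)=0$, so the left-hand side of
\eqref{eq:equilibrium} equals $-1$. \qed

\begin{thebibliography}{99}

\bibitem[Bj\"ork et~al.(2017)]{BKM17}
Bj\"ork, T., Khapko, M., and Murgoci, A. (2017).
On time-inconsistent stochastic control in continuous time.
\emph{Finance and Stochastics}, 21(2):331--360.
Numbering follows the extended version, arXiv:1612.03650.

\bibitem[Bj\"ork et~al.(2021)]{BKM21}
Bj\"ork, T., Khapko, M., and Murgoci, A. (2021).
\emph{Time-Inconsistent Control Theory with Finance Applications}. Springer.

\bibitem[De Gennaro Aquino et~al.(2024)]{DDHS24}
De Gennaro Aquino, L., Desmettre, S., Havrylenko, Y., and Steffensen, M. (2024).
Equilibrium control theory for Kihlstrom--Mirman preferences in continuous time.
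arXiv:2407.16525, July 2024; revised December 2026.

\bibitem[Ekeland and Lazrak(2010)]{EL10}
Ekeland, I. and Lazrak, A. (2010).
The golden rule when preferences are time inconsistent.
\emph{Mathematics and Financial Economics}, 4(1):29--55.

\bibitem[Ekeland and Pirvu(2008)]{EP08}
Ekeland, I. and Pirvu, T.~A. (2008).
Investment and consumption without commitment.
\emph{Mathematics and Financial Economics}, 2(1):57--86.

\bibitem[Ekstr\"om and Tysk(2009)]{ET09}
Ekstr\"om, E. and Tysk, J. (2009).
Bubbles, convexity and the Black--Scholes equation.
\emph{Annals of Applied Probability}, 19(4):1369--1384.

\bibitem[He and Jiang(2021)]{HJ21}
He, X.~D. and Jiang, Z.~L. (2021).
On the equilibrium strategies for time-inconsistent problems in continuous time.
\emph{SIAM Journal on Control and Optimization}, 59(5):3860--3886.

\bibitem[He and Zhou(2021)]{HZ21}
He, X.~D. and Zhou, X.~Y. (2021).
Who are I: Time inconsistency and intrapersonal conflict and reconciliation.
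arXiv:2105.01829.

\bibitem[Kallenberg(2002)]{Kal02}
Kallenberg, O. (2002).
\emph{Foundations of Modern Probability}, 2nd edition. Springer.

\bibitem[Kihlstrom and Mirman(1974)]{KM74}
Kihlstrom, R.~E. and Mirman, L.~J. (1974).
Risk aversion with many commodities.
\emph{Journal of Economic Theory}, 8(3):361--388.

\bibitem[Lindensj\"o(2019)]{Lin19}
Lindensj\"o, K. (2019).
A regular equilibrium solves the extended HJB system.
\emph{Operations Research Letters}, 47(5):427--432.
Numbering follows arXiv:1611.02902.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D. and Yor, M. (1999).
\emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

\bibitem[Yong(2012)]{Yong12}
Yong, J. (2012).
Time-inconsistent optimal control problems and the equilibrium HJB equation.
\emph{Mathematical Control and Related Fields}, 2(3):271--329.

\end{thebibliography}

\end{document}
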